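# Sharp inequalities and simulation methods for log-concave densities with known mean

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the least upper envelope of a univariate log-concave density $f$ with known mean $\mu$ in three situations: bounds on the maximum of $f$ are given; $f(\mu)$ is given; or the variance is given and $f$ is computable only up to a constant. The corresponding rejection constants of Devroye (2025) drop from 7.46 (when the maximum is known), 15.93 and 81.55 to about 2.43, 2.62 and 5.28. No envelope built from the same data does better. We also bound $f(x)/f(\mu)$ for log-concave densities on $\mathbb R^d$ with known mean and covariance. This bound is attained at every point at Mahalanobis distance at least $\sqrt d$ from the mean, and its integral is within a factor $1+o(1)$ of the least possible as $d\to\infty$.

**KEYWORDS** Log-concavity; Sharp inequalities; Random variate generation; Rejection method; Expected time analysis

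## 1. Introduction

A log-concave density $f$ on the line with a known mode $m$ satisfies

$$f(x)\le M\min\left(1,e^{1-M|x-m|}\right),\qquad M=f(m),$$

so rejection sampling takes four iterations on average (Devroye 1984). Devroye (2025) showed that the mean $\mu$ can replace the mode. Given $\mu$ and bounds $M_-\le M\le M_+$, his Theorem 3 supplies an envelope of area

$$4+2\sqrt3+2(1+\sqrt3)\log(M_+/M_-).$$

He also treats the cases in which only $\mu$ is known, and in which $\mu$ and the variance $\sigma^2$ are known but the normalization constant is not. The extension to $\mathbb R^d$ is left open.

Our aim is to replace these inequalities by the best possible ones, and to carry the last one to all dimensions. Table 1 lists the costs. Each univariate entry in the last column is optimal for rejection from an envelope that depends only on the listed data. The least envelope given $m$ and $f(m)$ has area $\pi^2/3\approx3.29$ (Devroye 1984, 1986), so by this measure the mean is more informative than the mode.

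**Table 1.** Expected number of evaluations per variate after set-up, in the worst case. Here $h$ is proportional to $f$ and $\Sigma$ is the covariance matrix.

| Name | Data | Bound of Devroye (2025) | This article |
|---|---|---|---|
| LC-$f$-$\mu$-$M$ | $\mu,M_-,M_+$ | $7.46+5.46\log(M_+/M_-)$ | $2.43+2\log(M_+/M_-)$ |
| LC-$f$-$\mu$ | $\mu,f(\mu)$ | $15.93$ | $2.62$ |
| LC-$g$-$\mu$-$\sigma$ | $\mu,\sigma,h(\mu)$ | $81.55$ | $5.28$ |
| LC-$g$-$\mu$-$\Sigma$ on $\mathbb R^d$ | $\mu,\Sigma,h(\mu)$ | not treated | $d^{d/2}e^{O(d)}$ |

The values 2.62 and 5.28 come from numerical quadrature of explicit integrals. No proof depends on them.

The closest earlier work is that of Feng, Guntuboyina, Kim, and Samworth (2021, Proposition S3), who found the exact envelope of the *normalized* univariate log-concave densities with given mean and variance. That settles the setting of Theorem 4 of Devroye (2025), and we claim nothing new there. Their extremal densities reappear below for $d=1$, but their bound on $f(x)$ does not give the sharp bound on $f(x)/f(\mu)$. Sharp tail bounds for the same class are due to Pinelis (2026) and Grechuk and Zabarankin (2026). Methods that spend further evaluations on improving the envelope, such as those of Gilks and Wild (1992) and Devroye (2026), lie outside our optimality statements.

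On $\mathbb R^d$, Fradelizi (1997) proved that $f\le e^df(\mu)$. Kannan, Lovász, and Simonovits (1995) proved that a convex body lies within Mahalanobis distance $\sqrt{d(d+2)}$ of its centroid. These two sharp results are two points on the curve found in Theorem 3. We borrow from the latter paper the use of polar coordinates centered at the point being bounded. Exponentially decaying envelopes without sharp constants are known; see Kim and Samworth (2016, Theorem 2).

Section 2 collects some standard comparisons. Sections 3 and 4 treat normalized densities. Section 5 treats unnormalized densities in any dimension, and Section 6 completes the univariate case.

## 2. Some comparison properties of log-concave densities

We always use the upper semicontinuous version of a log-concave density. It is the largest log-concave version, so our upper bounds hold for the others too. An *envelope* of a class of functions is a function that dominates each of them.

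The first lemma is classical; see Karlin and Novikoff (1963).

**Lemma 1.**

(i) *If $\int g=0$, with $g\ge0$ to the left of some point and $g\le0$ to its right, then $\int\psi g\ge0$ for nonincreasing $\psi$.*

(ii) *If the densities $p$ and $q$ have the same mean, and $p$ equals $q$ times a log-concave function, then $\int\psi p\le\int\psi q$ for convex $\psi$.*

(iii) *If $Z\ge0$ has a log-concave density and mean $z$, then $\operatorname{Var}Z\le z^2$, and $\mathbb Ee^{tZ}\le1/(1-zt)$ for all $t<1/z$.*

*Proof.* For (i), subtract from $\psi$ its value at the crossing point. In (ii), $p\ge q$ on an interval and $p\le q$ off it. Subtract from $\psi$ its chord over that interval. (If the interval is unbounded, equality of the means forces $p=q$.) For (iii), take $q$ exponential in (ii). ■

The second lemma is also known; compare Fradelizi (1999).

**Lemma 2.** *Let $f$ be a log-concave density with mean $0$ and variance $\sigma^2$. Put $h=f/f(0)$ and $\alpha=\int_0^\infty xh=\int_{-\infty}^0|x|h$. On each of the two half-lines,*

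$$\int h\ge\sqrt\alpha,\qquad \int x^2h\le2\alpha^{3/2}.$$

*Consequently $\sigma^2\le2\alpha$ and $\sigma f(0)\le1/\sqrt2$, with equality for the Laplace density.*

*Proof.* On $(0,\infty)$, apply Lemma 1(i) to $x(h(x)-e^{-x/\sqrt\alpha})$, with $\psi(x)=1/x$ and $\psi(x)=-x$. The other half-line is symmetric. Finally, $\sigma^2=\int x^2h/\int h$ and $f(0)=1/\int h$. ■

We use three more known facts about a log-concave density $f$ with distribution function $F$.

- The function $f\circ F^{-1}$ is concave on $(0,1)$ (Bobkov 1996).
- $F(\mu)\ge1/e$ (Lovász and Vempala 2007, Lemma 5.4).
- Every mode $m$ satisfies $|m-\mu|\le\sqrt3\,\sigma$ (Johnson and Rogers 1951).

## 3. When the mean and bounds on the maximum are known

For $0<y\le1$, let

$$A(y)=\int_0^1\frac{dv}{1-(1-y)v}=\frac{\log(1/y)}{1-y},\qquad B(y)=\int_0^1\frac{v\,dv}{1-(1-y)v}=\frac{A(y)-1}{1-y}.$$

The function $B$ decreases from $\infty$ to $1/2$. Let $y_0\approx0.3162$ solve $B(y_0)=1$.

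**Theorem 1.** *Let $f$ be a log-concave density on $\mathbb R$ with mean $\mu$ and $0<M_-\le\sup f\le M_+$. Then*

$$f(x)\le\begin{cases}M_+&\text{if }|x-\mu|\le1/M_+,\\[1mm] 1/|x-\mu|&\text{if }1/M_+\le|x-\mu|\le1/M_-,\\[1mm] M_-\,B^{-1}(M_-|x-\mu|)&\text{if }|x-\mu|>1/M_-.\end{cases}$$

*For every $x$, equality holds for some such $f$. The bound integrates to*

$$2+2y_0(1-y_0)+2\log(M_+/M_-)=2.432\ldots+2\log(M_+/M_-).$$

*Proof.* First let $\mu=0$, $\sup f=1$, $x>0$ and $y=f(x)>0$. Put $p=F(x)$, and extend $I=f\circ F^{-1}$ continuously to $[0,1]$. Then $I(p)=y$, and $I(u_0)=1$ for some $u_0$. If $X$ has density $f$,

$$x=\mathbb E(x-X)\le\mathbb E(x-X)_+=\int_{-\infty}^xF=\int_0^p\frac{u}{I(u)}\,du.$$

By concavity, $u/I(u)\le u_0$ on $(0,u_0)$. Hence $x\le1$ if $u_0\ge p$. If $u_0<p$, we also bound $I$ below by its chord on $[u_0,p]$, and get

$$x\le u_0^2+u_0(p-u_0)A(y)+(p-u_0)^2B(y).$$

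This quadratic in $u_0$ is convex, because

$$1-A(y)+B(y)=\int_0^1\frac{yv\,dv}{1-(1-y)v}>0.$$

Its maximum over $[0,p]$ is therefore at an endpoint. In all cases $x\le\max(1,B(y))$. Thus $f(x)\le G(|x|)$, where $G(t)=1$ for $t\le1$ and $G(t)=B^{-1}(t)$ for $t>1$.

This bound is attained. For $0\le t\le1$, take the two-sided exponential density with its peak at $t$, scale $(1+t)/2$ on the left and scale $(1-t)/2$ on the right. Its mean is $0$ and its maximum is $1$. For $t=B(y)>1$, take $e^{-(1-y)u}$ on $[0,A(y)]$ and center it. Its right endpoint is at distance $B(y)$ from its mean, and its value there is $y$.

For general $\mu$ and $M=\sup f$, scaling gives the sharp bound $MG(M|x-\mu|)$. Now

$$yB(y)=\int_0^1\frac{yv\,dv}{1-v+yv}$$

increases in $y$ and is less than $1$. So $tG(t)$ increases on $[0,1]$ and decreases on $[1,\infty)$. The worst $M\in[M_-,M_+]$ is thus the one nearest to $1/|x-\mu|$, which gives the three cases.

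Finally, $(yA(y))'=B(y)$ and $A(y_0)=2-y_0$. Therefore

$$\int_1^\infty G=\int_0^{y_0}(B(y)-1)\,dy=y_0(1-y_0).$$

The other two pieces have areas $1$ and $\log(M_+/M_-)$ on each side of $\mu$. ■

**Remark.** Since $-yB'(y)\le\int_0^1y(1-(1-y)v)^{-2}dv=1$, we have $B^{-1}(t)\le y_0e^{1-t}$ for $t\ge1$. One can therefore propose from a uniform, a log-uniform and an exponential piece, as in Devroye (2025), with weights $1$, $\log(M_+/M_-)$ and $y_0$. Discarding points above the exact envelope before calling $f$ gives the count in Table 1.

## 4. When only the mean is known

One evaluation gives $f(\mu)$, which fixes the scale. Define

$$a(t)=\int_0^1e^{tu}\,du,\qquad b(t)=\int_0^1ue^{tu}\,du,$$

$$\xi(t)=\frac1{a(t)+\sqrt{b(t)}}=\frac{|t|}{|e^t-1|+\sqrt{1-(1-t)e^t}}.$$

The function $\xi$ decreases on $\mathbb R$, with $\xi(-\infty)=\infty$, $\xi(0)=2-\sqrt2$ and $\xi(1)=1/e$.

**Theorem 2.** *Let $f$ be a log-concave density on $\mathbb R$ with mean $\mu$, and put $z=f(\mu)|x-\mu|$. Then*

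$$\frac{f(x)}{f(\mu)}\le\begin{cases}\exp(ez)&\text{if }z\le1/e,\\ \exp(\xi^{-1}(z))&\text{if }z\ge1/e.\end{cases}$$

*For every $x$, $\mu$ and value of $f(\mu)$, equality holds for some such $f$. The resulting envelope for $f$ has area*

$$2\int_{-\infty}^1e^t\xi(t)\,dt-\frac2e<2.91.$$

Numerically, the area is 2.62.

*Proof.* Assume $\mu=0$, $f(0)=1$, $x>0$ and $f(x)=e^t$. By log-concavity, $f(u)\ge e^{tu/x}$ on $[0,x]$. The mass to the right of $0$ is thus at least $xa(t)$, and $\alpha=\int_0^\infty uf\ge x^2b(t)$. By Lemma 2, the mass to the left is at least $\sqrt\alpha$. The two masses sum to one, so $x\le\xi(t)$.

For $u<0$ we have $f(u)\le e^{tu/x}$. If $t>0$, this gives $1/e\le F(0)\le x/t$. So $t\le ex$ in every case, and the bound follows.

The density $e^{eu}$ on $(-\infty,1/e]$ attains the first branch. For the second, let $t\le1$ and $x=\xi(t)$, and set

$$f(u)=\begin{cases}\exp\left(u\big/\big(x\sqrt{b(t)}\big)\right)&\text{if }u<0,\\ \exp(tu/x)&\text{if }0\le u\le x,\\0&\text{if }u>x.\end{cases}$$

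This function has mass $1$ and mean $0$. It is log-concave because $t^2b(t)=1-(1-t)e^t\le1$.

At height $e^t$, $t\le1$, the region under the envelope has width $2(\xi(t)-t_+/e)$. Integration gives the area formula. Since $a$ and $b$ are log-convex, so is $a+\sqrt b$. Hence $\log\xi$ lies below its tangent at zero:

$$\xi(t)\le ce^{-\beta t},\qquad c=2-\sqrt2,\quad\beta=\frac{4-\sqrt2}{6}.\tag{1}$$

As $2ce^{1-\beta}/(1-\beta)<3.64$, the area is below $3.64-2/e<2.91$. ■

Inequality (1) gives a generator that never inverts $\xi$.

**Algorithm LC-$f$-$\mu$**

```
let μ be the mean of a log-concave density f
set c = 2 − √2, β = (4 − √2)/6, y = f(μ)
repeat  let E be exponential and V uniform on [−1, 1]
        set T ← 1 − E/(1 − β), Z ← cV exp(−βT), X ← μ + Z/y
        if T ≤ e|Z| and |Z| ≤ ξ(T)
            then Accept ← [y exp(T) ≤ f(X)]
            else Accept ← false
until Accept
return X
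```

The point $(Z,e^T)$ is uniform on $\{(z,v):0<v\le e,\ |z|\le cv^{-\beta}\}$, which contains the region under the envelope. So $X$ has density $f$. The loop runs fewer than 3.64 times on average. The expected number of calls to $f$ inside it is the area in Theorem 2.

**Example.** The tilted hyperbolic secant density $C(k)x^{k-1}/\cosh x$ on $[0,\infty)$, $k\ge1$, is log-concave with mean $C(k)/C(k+1)$, while its mode is in general not explicit (Devroye 2025). The algorithm takes about 2.62 evaluations per variate for every $k$.

## 5. An unknown normalization constant, in any dimension

Now $f$ is a log-concave density on $\mathbb R^d$, $d\ge1$, with mean $\mu$ and covariance matrix $\Sigma$. Only a multiple $h$ of $f$ is computable, so we must bound $h(x)/h(\mu)=f(x)/f(\mu)$. Write $\|z\|_\Sigma=(z^{\mathsf T}\Sigma^{-1}z)^{1/2}$.

We solve an extremal problem on each ray leaving $x$, and then average over the rays. The extremal laws on a ray are truncated gamma laws.

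### 5.1. The truncated gamma family

For $\lambda\in\mathbb R$, let $g_\lambda$ be the density on $[0,1]$ proportional to $x^{d-1}e^{-\lambda x}$, and let $m_k$ be its $k$-th moment. Integration by parts gives

$$w\stackrel{\rm def}{=}\lambda m_1=d-g_\lambda(1)=d-\left(\int_0^1x^{d-1}e^{\lambda(1-x)}dx\right)^{-1}.\tag{2}$$

So $\lambda\mapsto w$ is a smooth bijection from $\mathbb R$ to $(-\infty,d)$ with positive derivative. Define

$$r_d(w)=\frac{m_1}{\sqrt{m_2-m_1^2}},\qquad Q(w)=\frac{m_1^2}{m_2}=\frac{r_d(w)^2}{1+r_d(w)^2}.$$

As $\lambda\to\infty$, the numbers $\lambda^km_k$ tend to the gamma $(d)$ moments. We therefore extend both functions continuously by $r_d(d)=\sqrt d$. Also, $r_d(0)=\sqrt{d(d+2)}$, and $r_d(w)\to\infty$ as $w\to-\infty$.

Rescaled to have mean one, $g_\lambda$ becomes a density $\gamma_w$ proportional to $\rho^{d-1}e^{-w\rho}$ on $[0,R]$, where $R=1/m_1$. Its variance is $r_d(w)^{-2}$. Conversely, any density of this form with mean one and $R<\infty$ is $\gamma_w$: take $\lambda=wR$.

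The next lemma describes how a variance changes when we tilt a density and move its right endpoint to keep the mean fixed.

**Lemma 3.** *Let $p_s$ be proportional to $\nu(\rho)e^{su(\rho)}$ on $[0,R(s)]$, where $\nu$ and $u$ are continuous and $R$ is continuously differentiable. Suppose that every $p_s$ has mean one. Let $\sigma_s^2$ be its variance, and put*

$$a=1-\frac{\sigma_s^2}{R-1},\qquad\Lambda(\rho)=(R-\rho)(\rho-a).$$

*Then $\mathbb E_s\Lambda=0$ and $\dfrac{d}{ds}\sigma_s^2=-\mathbb E_s[\Lambda u]$.*

*Proof.* Freeze $R$, $a$ and $\Lambda$ at $s=s_0$. For all $s$ we have $\mathbb E_s\Lambda=(R-1)(1-a)-\sigma_s^2$, which vanishes at $s_0$. Now differentiate

$$\mathbb E_s\Lambda=\int_0^{R(s)}\Lambda\nu e^{su}\Big/\int_0^{R(s)}\nu e^{su}$$

at $s_0$. The numerator is zero there, and the boundary term vanishes because $\Lambda(R(s_0))=0$. Only $\mathbb E_{s_0}[\Lambda u]$ remains. ■

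**Lemma 4.** *The function $Q$ is strictly decreasing and concave on $(-\infty,d]$.*

*Proof.* Let $\tilde g_\lambda$ be the density proportional to $(1-x)g_\lambda(x)$, with moments $n_k$ and variance $v$. Apply Lemma 3 to $\gamma_w$, with $s=w$ and $u(\rho)=-\rho$. The identity $\mathbb E\Lambda=0$ says that $a$ is the mean under the weight $R-\rho$. Hence

$$\frac{d\sigma^2}{dw}=\mathbb E[(R-\rho)(\rho-a)^2]=(R-1)R^2v.$$

Since $Q=1/(1+\sigma^2)$ and $R=1/m_1$,

$$-Q'(w)=\frac{m_1(1-m_1)v}{m_2^2}\stackrel{\rm def}{=}T>0.$$

It remains to show that $T$ is nondecreasing in $\lambda$. Put

$$n_*=\frac1v\int x(x-n_1)^2\tilde g_\lambda=\frac{n_3-2n_1n_2+n_1^3}{v}.$$

The logarithmic derivatives in $\lambda$ of $m_k$, $1-m_1$ and $v$ are $m_1-m_{k+1}/m_k$, $m_1-n_1$ and $n_1-n_*$, respectively. Therefore

$$\frac{d\log T}{d\lambda}=\left(\frac{m_3}{m_2}-\frac{m_2}{m_1}\right)+\left(\frac{m_3}{m_2}-\frac{n_3}{n_2}\right)+\left(\frac{n_3}{n_2}-n_*\right).$$

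The first term is nonnegative by the Cauchy–Schwarz inequality. So is the second, because weighting $x^2g_\lambda$ by the decreasing function $1-x$ lowers its mean. The third equals

$$\frac{n_1^2}{v}\left(\frac{2n_2}{n_1}-\frac{n_3}{n_2}-n_1\right)=\frac{n_1^2}{v}\,\frac{d}{d\lambda}\log\frac{n_2}{n_1^2}.$$

To find its sign, take $\lambda_1<\lambda_2$ and rescale each $\tilde g_{\lambda_i}$ to have mean one. The results are proportional to $\rho^{d-1}(R_i-\rho)_+e^{-\lambda_i\rho/R_i}$, where $R_i=1/n_1(\lambda_i)$ and $R_1<R_2$. The function $(R_1-\rho)/(R_2-\rho)$ is log-concave on $[0,R_1)$. So the first density is the second times a log-concave function. By Lemma 1(ii), $n_2/n_1^2$ is nondecreasing in $\lambda$, and the third term is nonnegative too. ■

### 5.2. The extremal problem on a ray

We need one more univariate inequality.

**Lemma 5.** *If $X\le1$ has a log-concave density, mean $0$ and variance $c$, then*

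$$\mathbb E\left[X(1-X)(X+c)_+\right]\ge0.$$

*Proof.* Lemma 1(iii), applied to $1-X$, gives $c\le1$. Hence $(1-x)(x+c)\ge c(1-x^2)$ on $[0,1]$, and $(1+y)(c-y)\le c(1-y^2/c^2)$ on $[0,c]$. With $h$ and $\alpha$ as in Lemma 2, it is enough to prove

$$\int_0^1x(1-x^2)h(x)\,dx\ge\int_0^cy(1-y^2/c^2)h(-y)\,dy.\tag{3}$$

Choose $\kappa$ with $\int_0^1xe^{\kappa x}dx=\alpha$. The concave function $\log h(x)-\kappa x$ vanishes at $0$, and by the choice of $\kappa$ it is nonnegative somewhere in $(0,1)$. So it is nonpositive for $x<0$, while on $(0,1)$ it is first nonnegative and then nonpositive.

Let $J(t)=\int_0^1x(1-x^2)e^{tx}dx$. By Lemma 1(i), the left side of (3) is at least $J(\kappa)$. The right side is at most $c^2J(-\kappa c)$. This settles the case $\kappa\ge0$.

Suppose that $\kappa=-k<0$. Let $U$ have density $2x$ on $[0,1]$, and put $L(t)=\mathbb Ee^{tU}$. Then $J(t)=\frac12\mathbb E[(1-U^2)e^{tU}]$ and $\mathbb E(1-U^2)=\frac12$. Chebyshev's association inequality gives

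$$J(-k)\ge L(-k)/4,\qquad J(kc)\le L(kc)/4.$$

By Lemma 2 and Lemma 1(iii),

$$c\le2\alpha=L(-k)\le\frac1{1+2k/3}.$$

Thus $1-2kc/3\ge c$, and Lemma 1(iii) gives $L(kc)\le1/c$. We conclude that

$$c^2J(kc)\le c/4\le L(-k)/4\le J(-k).\qquad■$$

**Lemma 6.** *Let $\rho$ have a density proportional to $\rho^{d-1}\varphi(\rho)$, where $\varphi$ is log-concave and upper semicontinuous on $[0,\infty)$ and $\varphi(0)>0$. Put $w=\log(\varphi(0)/\varphi(\mathbb E\rho))$. Then*

$$w\le d\qquad\text{and}\qquad(\mathbb E\rho)^2\le Q(w)\,\mathbb E\rho^2.$$

*Proof.* Truncate $\varphi$ at an interior point $R_1$ of its support. As $R_1$ tends to the right end of the support, the moments and $w$ converge to their original values. Since $Q$ is continuous, we may assume that the support is $[0,R_1]$ and that $\varphi$ is positive and continuous there. By scaling, we may also assume that $\mathbb E\rho=1$.

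Set

$$\nu(\rho)=\rho^{d-1}e^{-w\rho},\qquad u(\rho)=\log\frac{\varphi(\rho)}{\varphi(0)}+w\rho.$$

Then $u$ is concave and $u(0)=u(1)=0$. So $u\ge0$ on $[0,1]$ and $u\le0$ on $[1,R_1]$. A supporting line at $1$ gives $u(\rho)\le\kappa(1-\rho)$ for some $\kappa\ge0$.

Consider $\Phi(s,R)=\int_0^R(\rho-1)\nu e^{su}$. It is nonincreasing in $s$, since $(\rho-1)u\le0$. Also $\Phi(s,1)<0$, $\partial\Phi/\partial R>0$ for $R>1$, and $\Phi(1,R_1)=0$. For each $s\in[0,1]$ there is therefore a unique root $R(s)\in(1,R_1]$. It is continuously differentiable by the implicit function theorem (extend $u$ continuously past $R_1$).

The densities $p_s\propto\nu e^{su}$ on $[0,R(s)]$ are log-concave and have mean one. The given density is $p_1$, while $p_0=\gamma_w$. In particular, $w<d$.

Take $a$ and $\Lambda$ from Lemma 3. For $\rho<a$ we have $\Lambda\le0\le u$, because $a<1$. On $[a,R]$ we have $\Lambda\ge0$. Thus

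$$\frac{d}{ds}\sigma_s^2=-\mathbb E_s[\Lambda u]\ge\kappa\,\mathbb E_s\left[(\rho-1)(R-\rho)(\rho-a)_+\right].$$

The variable $X=(\rho-1)/(R-1)$ satisfies $X+\operatorname{Var}X=(\rho-a)/(R-1)$, so the right side is nonnegative by Lemma 5. Hence $\mathbb E\rho^2=1+\sigma_1^2\ge1+\sigma_0^2=1/Q(w)$. ■

### 5.3. The inequality

By Lemma 4, $r_d$ is a decreasing bijection from $(-\infty,d]$ to $[\sqrt d,\infty)$. Define

$$H_d(r)=\begin{cases}e^d&\text{if }0\le r\le\sqrt d,\\ \exp\left(r_d^{-1}(r)\right)&\text{if }r\ge\sqrt d.\end{cases}$$

Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$.

**Theorem 3.** *Every log-concave density $f$ on $\mathbb R^d$ with mean $\mu$ and covariance matrix $\Sigma$ satisfies*

$$f(x)\le f(\mu)\,H_d(\|x-\mu\|_\Sigma).$$

*Whenever $\|x-\mu\|_\Sigma\ge\sqrt d$, equality holds for some such $f$. The integral*

$$A_d=\int_{\mathbb R^d}H_d(|z|)\,dz=\omega_d\int_{-\infty}^de^wr_d(w)^d\,dw$$

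*satisfies*

$$\omega_d\,(d(d+2))^{d/2}\le A_d\le2\omega_d\left(\sqrt3\,ed\right)^d.\tag{4}$$

*For $\Sigma=I$, every envelope of the ratios $f/f(\mu)$ has integral at least*

$$\left(1-\Big(\frac{e^2}{d+2}\Big)^{d/2}\right)A_d.$$

Equivalently, for $w\le d$, the set $\{f\ge e^wf(\mu)\}$ lies within distance $r_d(w)$ of the mean, and this radius is sharp for every $w$. At $w=0$, a uniform density gives the bound of Kannan, Lovász, and Simonovits. The bound $H_d\le e^d$ is Fradelizi's inequality.

*Proof.* Fix $x\ne\mu$ with $f(x)>0$. Put $w=\log(f(x)/f(\mu))$ and $r=\|x-\mu\|_\Sigma$. Let $X$ have density $f$, and write $X=x+\rho\Theta$ with $\rho\ge0$ and $|\Theta|=1$. Given $\Theta$, the density of $\rho$ is proportional to $\rho^{d-1}f(x+\rho\Theta)$. Set

$$W=\log f(x)-\log f(\mathbb E[X\mid\Theta]).$$

By Lemma 6, $W\le d$ almost surely. By Jensen's inequality for $\log f$, $\mathbb EW\ge w$. In particular $W$ is integrable and $w\le d$.

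The variable $Y=(\mu-x)^{\mathsf T}\Sigma^{-1}(X-x)$ has mean $r^2$ and variance $r^2$. Given $\Theta$, it is a constant multiple of $\rho$. Lemma 6 therefore yields

$$\mathbb E[Y\mid\Theta]^2\le Q(W)\,\mathbb E[Y^2\mid\Theta].$$

Take square roots and expectations, and apply the Cauchy–Schwarz inequality and then Lemma 4:

$$\frac{r^2}{1+r^2}=\frac{(\mathbb EY)^2}{\mathbb EY^2}\le\mathbb EQ(W)\le Q(\mathbb EW)\le Q(w).$$

Thus $r\le r_d(w)$, which proves the bound.

For equality, let $w<d$ correspond to $\lambda$ in (2), and let $S(x)=x_1+\cdots+x_d$. Take $f$ proportional to $e^{-\lambda S}$ on the simplex $\{x_i\ge0,\ S\le1\}$. Then $S(X)$ has density $g_\lambda$, so $f(0)/f(\mu)=e^{\lambda m_1}=e^w$. By the Cauchy–Schwarz inequality,

$$\|\mu\|_\Sigma\ge\frac{\mathbb ES(X)}{\sqrt{\operatorname{Var}S(X)}}=r_d(w),$$

so equality holds at the vertex $0$. For $w=d$, use $e^{-S}$ on the positive orthant. An affine map carries these examples to any prescribed mean, covariance matrix and point at that distance.

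The formula for $A_d$ follows by integrating over level sets. The lower bound in (4) follows from $r_d(w)\ge r_d(0)$ for $w\le0$.

For the upper bound, integrate the derivative of $\rho(\rho-1)\gamma_w(\rho)$ over $[0,R]$ and use (2). With $\sigma=1/r_d(w)$, this gives

$$1-w\sigma^2=(R-1)(d-w).$$

If $w\le0$, then $R$ is a mode of $\gamma_w$, so $R-1\le\sqrt3\sigma$ and $r_d(w)\le\sqrt3(d-w)$. If $w\ge0$, then $r_d(w)\le r_d(0)\le\sqrt3d$. Hence

$$r_d(w)\le\sqrt3\max(d,d-w),\tag{5}$$

and $A_d\le\omega_d3^{d/2}e^d(d^d+d!)$, which gives (4).

Finally, any envelope dominates $H_d$ outside the ball of radius $\sqrt d$. That ball contributes $\omega_de^dd^{d/2}$ to $A_d$. Dividing by the lower bound in (4) proves the last claim. ■

### 5.4. The algorithm

**Algorithm LC-$g$-$\mu$-$\Sigma$**

```
let h be proportional to a log-concave density f on R^d
    with mean μ and covariance matrix Σ
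set y = h(μ)
repeat  let W have density proportional to exp(w) r_d(w)^d on (−∞, d]
        let Z be uniform in the ball of radius r_d(W)
        set X ← μ + Σ^(1/2) Z
until y exp(W) ≤ h(X)
return X
```

The law of $W$ depends only on $d$, and can be generated by rejection from (5) without calling $h$. Evaluating $r_d$ requires solving the monotone equation (2). The point $(Z,e^W)$ is uniform under the graph of $H_d$, so $X$ has density $f$. The expected number of iterations is

$$A_d\,f(\mu)\sqrt{\det\Sigma}.$$

The factor $f(\mu)\sqrt{\det\Sigma}$ is at most $C^d$ for a universal constant $C$, by the slicing theorem (Klartag and Lehec 2025). It is at least $(2\pi e)^{-d/2}$, because $\log f(\mu)\ge\mathbb E\log f(X)$ and the normal law maximizes entropy for a given covariance. By (4), the cost is $d^{d/2}e^{O(d)}$ for every $f$.

By Theorem 3, another envelope built from $\mu$, $\Sigma$ and $h(\mu)$ can save only a factor $1+o(1)$. For such envelopes, the growth in dimension anticipated by Devroye (2025) is thus unavoidable, and it is faster than exponential. This is not a lower bound for adaptive or Markov chain methods.

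## 6. An unknown normalization constant on the line

For $d=1$ we can also find the least envelope within one standard deviation of the mean.

**Theorem 4.** *Let $f$ be a log-concave density on $\mathbb R$ with mean $\mu$ and variance $\sigma^2$, and put $r=|x-\mu|/\sigma$. Then*

$$\frac{f(x)}{f(\mu)}\le\begin{cases}\exp\left(\dfrac{2r}{r+\sqrt{2-r^2}}\right)&\text{if }r\le1,\\[3mm]H_1(r)&\text{if }r\ge1.\end{cases}$$

*For every $x$, equality holds for some such $f$. The worst-case expected number of iterations for rejection from this envelope is*

$$\sqrt2\left(\int_{-\infty}^1e^wr_1(w)\,dw-\int_0^1\frac{we^w\,dw}{\sqrt{1+(1-w)^2}}\right).$$

Numerically, this is 5.28.

*Proof.* Theorem 3 covers $r\ge1$. Let $\mu=0$, $h=f/f(0)$, $x>0$ and $h(x)=e^w$. We know that $w\le1$, and we may assume that $w>0$. Rescale so that $x=w$, and put $\tau=1+(1-w)^2$. We claim that $\sigma^2\le\tau$.

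By log-concavity, $h(u)\ge e^u$ on $[0,w]$ and $h(u)\le e^u$ for $u<0$. With $\alpha$ as in Lemma 2, it follows that $\int_0^wue^udu\le\alpha\le1$.

Define $h_1(u)=e^u$ on $[0,w]$ and $h_1(u)=e^{w-(u-w)/\theta}$ for $u>w$. Here $\theta\ge0$ is chosen so that $\int_0^\infty uh_1=\alpha$, and $\theta=0$ means that there is no tail. Direct integration gives

$$1-\alpha=e^w(1+\theta)(1-w-\theta),\qquad\int_0^\infty(u^2-\tau)h_1=\tau-2-2\theta(1-\alpha).$$

Since $h(w)=h_1(w)$, the function $u(h-h_1)$ is first nonnegative and then nonpositive on $(0,\infty)$. Lemma 1(i) with $\psi(u)=\tau/u-u$ shows that

$$\int_0^\infty(u^2-\tau)h\le\int_0^\infty(u^2-\tau)h_1\le\tau-2.$$

Using Lemma 2 on the negative half-line, and $\tau\le2$, we obtain

$$\int_{\mathbb R}(u^2-\tau)h\le\tau-2+2\alpha^{3/2}-\tau\sqrt\alpha=(1-\sqrt\alpha)\left(\tau-2(1+\sqrt\alpha+\alpha)\right)\le0.$$

This proves the claim, so $r\ge w/\sqrt{1+(1-w)^2}$. The right side increases in $w\in[0,1]$, and its inverse is $2r/(r+\sqrt{2-r^2})$. Equality holds for the two-sided exponential density with its peak at $w$, left scale $1$ and right scale $1-w$.

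Integrating over level sets shows that the envelope for $f/f(\mu)$ has area $2\sigma$ times the bracket in the theorem. The expected number of iterations is this area times $f(\mu)$. By Lemma 2, the largest value of $\sigma f(\mu)$ is $1/\sqrt2$. ■

To achieve this count, run the algorithm of Section 5.4 with $d=1$, and reject without calling $h$ whenever $|Z|<W/\sqrt{1+(1-W)^2}$.

## 7. Conclusion

In the three univariate settings of Table 1, the envelopes are now pointwise optimal. Any further saving must come from more information about the density or from a method other than plain rejection.

In higher dimensions, the bound on $f(x)/f(\mu)$ is exact at distance $\sqrt d$ or more from the mean. For $d\ge2$ we have not determined the least envelope inside that ellipsoid, where we use only the constant $e^d$. The ellipsoid carries a vanishing fraction of the envelope's integral as $d$ grows, so this gap does not affect the asymptotic rejection cost.
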